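# SHARP LIMITS OF STOCHASTIC SCHUR CONVEXITY UNDER ARBITRARY MONOTONE UTILITIES

Claude

*Autonomous unpublished manuscript*

A resource is divided among $m$ independent, probabilistically identical facilities. The survival function of each response is increasing and concave in the amount received, and the system response is a symmetric increasing function of the $m$ responses. Liyanage and Shanthikumar showed that a more even allocation is then better, provided that the system function is supermodular and the increasing utility is convex. We determine exactly what survives when both provisos are removed. For every nonnegative increasing utility, the balanced allocation earns at least the fraction $\min_k P\{\mathrm{Bin}(m,k/m)\ge k\}\ge 1/2$ of the optimal expected utility. An allocation majorized by another earns at least the fraction $(3/4)^{m/2}$ of the other's expected utility for even $m$, and $(19/27)(3/4)^{(m-3)/2}$ for odd $m$. Examples show that these constants are best possible for every $m\ge2$, even for supermodular systems. The same constants govern the probability of meeting a deadline when the survival functions are increasing and convex.

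*AMS subject classification.* 60E15, 90B25.

*Key words and phrases.* Stochastic allocation, majorization, stochastic convexity, separately concave functions, balanced allocation.

## 1. Introduction

Suppose that $R$ units of a resource are shared by $m$ facilities, and that facility $i$ produces the response $X_i(r_i)$ when given $r_i$ units. The families $\{X_i(\theta)\}$ are independent copies of one another. For a symmetric increasing function $h$ put $Y(\mathbf r)=h(X_1(r_1),\dots,X_m(r_m))$. A decision maker with an increasing utility $g$ faces the problem

$$\max\Big\{Eg(Y(\mathbf r)):\ \sum_{i=1}^m r_i=R\Big\}.\tag{1.1}$$

Assume that $P\{X_i(\theta)>t\}$ is increasing and concave in $\theta$. Liyanage and Shanthikumar (1993, Theorem 2.13) proved that the objective is Schur concave if $h$ is supermodular and $g$ is convex, so that the balanced allocation solves (1.1). These conditions exclude, for instance, the probability that a general $k$-out-of-$m$ system survives a mission. Their Theorem 2.9 needs no such conditions on $g$ and $h$, but it assumes a stronger property of the hazard rates.

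We ask how much of Theorem 2.13 holds with no further assumption on the responses, for all symmetric increasing $h$ and all increasing $g\ge0$. The answer involves two constants:

$$\beta_m=\min_{0\le k\le m}P\{\mathrm{Bin}(m,k/m)\ge k\},\qquad
\gamma_m=\begin{cases}(3/4)^{m/2},&m\text{ even},\\[2pt] \frac{76}{81}(3/4)^{(m-1)/2},&m\text{ odd}.\end{cases}\tag{1.2}$$

The balanced allocation is optimal up to the factor $\beta_m$, which decreases to $1/2$. Schur concavity holds up to the factor $\gamma_m$, which vanishes exponentially. Neither factor can be improved for any $m\ge2$. Thus evening out an allocation partially can destroy almost all of its value, while evening it out completely preserves at least half.

The usual reduction to two facilities does not give these results: chaining $m-1$ pairwise transfers yields only $(3/4)^{m-1}$. Instead we compute the exact loss for each pair of allocations over the class of separately concave objectives, and then minimize over pairs (Section 2). The stochastic statements and the extremal examples are in Section 3, and two applications are in Section 4.

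## 2. Schur Concavity up to a Factor

This section proves the deterministic inequality behind our results. The words increasing and decreasing are meant weakly. For vectors arranged in increasing order, $\mathbf x$ majorizes $\mathbf y$, written $\mathbf x\ge_m\mathbf y$, if their sums agree and

$$x_1+\dots+x_k\le y_1+\dots+y_k,\qquad 1\le k<m.\tag{2.1}$$

DEFINITION 2.1 Such a pair is *single crossing* if, for some $j$, one has $x_i\le y_i$ for $i\le j$ and $x_i\ge y_i$ for $i>j$. The class $\mathcal F_m$ consists of the functions $\Phi:\mathbb R_+^m\to\mathbb R_+$ that are symmetric, increasing, and concave in each coordinate separately.

THEOREM 2.2 *Let $\Phi\in\mathcal F_m$ and $\mathbf x\ge_m\mathbf y$ in $\mathbb R_+^m$. Then $\Phi(\mathbf y)\ge\gamma_m\Phi(\mathbf x)$. If the pair is single crossing, then $\Phi(\mathbf y)\ge\beta_m\Phi(\mathbf x)$.*

We first record some facts about the constants. The sequence $\gamma_m$ decreases, $\gamma_m=\frac34\gamma_{m-2}$, and $\gamma_j\gamma_k\ge\gamma_{j+k}$.

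Hoeffding (1956, Theorem 4) showed that if the number $S$ of successes in $m$ independent trials has integer mean $k$, then $P\{S\ge k\}\ge P\{\mathrm{Bin}(m,k/m)\ge k\}$. Adding a trial that always fails gives $\beta_{m-1}\ge\beta_m$. Since $k$ is a median of $\mathrm{Bin}(m,k/m)$ (Jogdeo and Samuels (1968)), we have $\beta_m\ge1/2$, and $\beta_m\to1/2$ by the central limit theorem. The minimum in (1.2) occurs at the integer nearest $m/3$. This was Chvátal's conjecture (see Janson (2021), Sun (2021), and Barabesi, Pratelli and Rigo (2023)), and we do not need it.

For $\mathbf x,\mathbf y\in\mathbb R_+^m$ define

$$V(\mathbf x,\mathbf y)=\inf\{\Phi(\mathbf y):\Phi\in\mathcal F_m,\ \Phi(\mathbf x)=1\},$$

$$f(t)=\#\{i:x_i>t\}-\#\{i:y_i>t\},\qquad u(t)=-\int_0^tf=\sum_i\min(y_i,t)-\sum_i\min(x_i,t).$$

Majorization means that $u\ge0$ and $u(\infty)=0$ (see Marshall and Olkin (1979)). Say that a function or sequence has *pattern* $(-,+)$ if no positive value is followed later by a negative one. Single crossing means that $f$ has this pattern. In particular, deleting an entry common to $\mathbf x$ and $\mathbf y$ preserves both properties.

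LEMMA 2.3

(i) *$V$ decreases in $\mathbf x$, increases in $\mathbf y$, and equals $1$ if $\mathbf y\ge\mathbf x$. It is unchanged when both vectors are multiplied by the same positive number.*

(ii) *$V(\mathbf x+a\mathbf 1,\mathbf y+a\mathbf 1)\ge V(\mathbf x,\mathbf y)$ for $a\ge0$.*

(iii) *$V((\mathbf x,\mathbf x'),(\mathbf y,\mathbf y'))\ge V(\mathbf x,\mathbf y)V(\mathbf x',\mathbf y')$.*

(iv) *Multiplying one entry of $\mathbf y$ by $\lambda\in[0,1]$ leaves a value at least $\lambda V(\mathbf x,\mathbf y)$.*

(v) *$V$ is lower semicontinuous wherever all $y_i$ are positive.*

PROOF Part (i) is immediate. Translating the argument of $\Phi$, or fixing some of its coordinates, preserves the defining properties; this gives (ii) and (iii). Part (iv) follows from concavity and nonnegativity. For (v), at any pair within $\epsilon<\min y_i$ of $(\mathbf x,\mathbf y)$ the value is at least

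$$V(\mathbf x+\epsilon\mathbf 1,\mathbf y-\epsilon\mathbf 1)\ge V(\mathbf x,\mathbf y)\prod_i\frac{y_i-\epsilon}{y_i+\epsilon}.\qquad∎$$

Next we compute $V$. Take a grid $0=t_0<\dots<t_N$ containing all entries of $\mathbf x$ and $\mathbf y$, and put $\ell_e=t_e-t_{e-1}$ and $f_e=f(t_{e-1})$. Let $G_k$ be a sum of $k$ independent unit exponential variables, with $G_k=0$ for $k\le0$. Define a Markov chain downwards from $Z_N=0$ as follows. Given $Z_e$, let $M_e$ be Poisson with mean $Z_e/\ell_e$, and, using fresh exponential variables, let

$$Z_{e-1}=\ell_eG_{M_e+f_e}.\tag{2.2}$$

LEMMA 2.4 *One has $V(\mathbf x,\mathbf y)=P\{Z_0=0\}$. For fixed $f_1,\dots,f_N$ this is a smooth function of the positive lengths $\ell_e$. On any grid containing the entries of $\mathbf x$, the function $V(\mathbf x,\cdot)$ is affine in each coordinate between adjacent grid points.*

The proof combines three known ideas: the martingale description of separately concave envelopes (Aumann and Hart (1986)), the least action principle for abelian particle systems (Diaconis and Fulton (1991); Fey, Levine and Peres (2010)), and the branching structure of the crossings of a random walk (Knight (1963)).

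PROOF Let $U_e,D_e$, $1\le e\le N$, be independent Poisson processes of rate $1/\ell_e$. Consider the inequalities

$$U_e(z_{e-1})-D_e(z_e)\ge f_e,\qquad 1\le e\le N,\tag{2.3}$$

for $\mathbf z\in\mathbb R_+^{N+1}$. Their least solution is given by $Z_N=0$ and $Z_{e-1}=\min\{z\ge0:U_e(z)\ge f_e+D_e(Z_e)\}$, and it has the law (2.2). Hence $\Psi(\mathbf y):=P\{Z_0=0\}$ is the probability that (2.3) has a solution with $z_0=0$.

Start from $\mathbf w=\mathbf y$ with clocks $\mathbf z=\mathbf 0$. A *move at site* $e$, where $0<e<N$, advances $z_e$ to the next jump of $U_{e+1}$ or $D_e$. It accordingly replaces one entry $t_e$ of $\mathbf w$ by $t_{e+1}$ or $t_{e-1}$. The displacement has mean zero. At all times the *deficit* at edge $e$ satisfies

$$\#\{i:x_i\ge t_e\}-\#\{i:w_i\ge t_e\}=f_e-U_e(z_{e-1})+D_e(z_e).$$

Use the following rule. If no deficit is positive, stop with success; then $\mathbf w$ dominates a permutation of $\mathbf x$. Otherwise take the first edge $e$ with positive deficit. If $e=1$, stop with failure. If $e>1$, then $\mathbf w$ has an entry $t_{e-1}$, and we move at site $e-1$.

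The clocks never exceed $\mathbf Z$. Indeed, if $\mathbf z\le\mathbf Z$ and the deficit at $e$ is positive, then $U_e(z_{e-1})<f_e+D_e(Z_e)$. So $Z_{e-1}$ is a jump time of $U_e$ later than $z_{e-1}$, and the next move cannot pass it. Thus the procedure terminates, and it succeeds when $Z_0=0$. For $\Phi\in\mathcal F_m$ the process $\Phi(\mathbf w)$ is a bounded supermartingale. Therefore

$$V(\mathbf x,\mathbf y)\ge P\{\text{success}\}\ge\Psi(\mathbf y).\tag{2.4}$$

Conversely, $\Psi$ is symmetric and increasing on grid vectors, and $\Psi(\mathbf x)=1$. Make one move from $\mathbf y$ at any occupied site $e$ with $0<e<N$, taking time $\tau$ and producing $\mathbf w$. Restart $U_{e+1}$ and $D_e$ at $\tau$. The new family of processes has the original law and is independent of $\mathbf w$. Adding $\tau$ to the $e$th coordinate of a solution for $\mathbf w$ and the new processes gives a solution of (2.3). Hence $\Psi(\mathbf y)\ge E\Psi(\mathbf w)$, which is concavity along grid lines.

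Interpolate $\Psi$ linearly in each coordinate and keep it constant beyond $t_N$. The result lies in $\mathcal F_m$. Every $\Phi\in\mathcal F_m$ dominates the interpolant of its own grid values, so $V(\mathbf x,\cdot)=\Psi$ everywhere. Finally, equality in (2.4) exhibits $V$ as an absorption probability of a finite absorbing Markov chain. Its transition probabilities are rational in the lengths, which gives smoothness. ∎

The next lemma is the main step. It describes the stationary points of $V$ when the two vectors are constrained to have equal sums. Stationarity and unimodality were combined in a similar spirit by Székely and Bakirov (2003), for weighted sums of gamma variables.

LEMMA 2.5 *Suppose that $f_1<0<f_N$, that $f_e\ne f_{e+1}$ for $e<N$, and that for some real $\mu$*

$$\partial V/\partial\ell_e=-\mu f_e,\qquad1\le e\le N.\tag{2.5}$$

*Then $f_1,\dots,f_N$ are nonzero and alternate in sign.*

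PROOF Let $v_e(z)=P\{Z_0=0\mid Z_e=z\}$, so that $v_0$ is the indicator of $\{0\}$. Let $p_n(s)=\exp(-s)s^n/n!$, which is also the density of $G_{n+1}$. When considering an edge $e$, write $\ell,f,M$ for $\ell_e,f_e,M_e$, and put

$$\alpha_k=Ev_{e-1}(\ell G_k),\qquad\pi_k=\alpha_k-\alpha_{k+1},\qquad\delta_k=\pi_{k-1}-\pi_k\qquad(k\in\mathbb Z).$$

Note that $\pi_k=\delta_k=0$ for $k<0$. From $v_e(z)=\sum_{n\ge0}\alpha_{n+f}\,p_n(z/\ell)$ we get

$$-\ell v_e'(z)=\sum_{n\ge0}\pi_{n+f}\,p_n(z/\ell),\qquad\ell^2v_e''(z)=\sum_{n\ge0}\delta_{n+f+1}\,p_n(z/\ell).\tag{2.6}$$

For $e\ge2$, integration by parts gives

$$\pi_k=-\ell Ev_{e-1}'(\ell G_{k+1})\quad(k\ge0),\qquad\delta_k=\ell^2Ev_{e-1}''(\ell G_{k+1})\quad(k\ge1).\tag{2.7}$$

*Signs.* The maps $(a_n)\mapsto\sum a_np_n$ and $\phi\mapsto(\int\phi\,p_n)_n$ preserve the pattern $(-,+)$. This is the classical variation diminishing property. Explicitly, if the sign changes at $c$, then $\sum a_ns^{n-c}/n!$ increases in $s$, and $\int\phi(s)(s/c)^n\exp(-s)\,ds$ increases in $n$.

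On the first edge $\pi_0=1$ and all other $\pi_k$ vanish. So $\delta$ has pattern $(-,+)$ there, and $v_1'<0$ on $(0,\infty)$ because $f_1<0$. Now use (2.6), (2.7) and $\delta_0=-\pi_0$ inductively. On every edge $e\ge2$ the sequence $\delta$ has pattern $(-,+)$, and $\pi_k>0$ for all $k\ge0$. Since $\sum\pi_k\le1$, infinitely many $\delta_k$ are positive.

Call $e$ *inner* if $2\le e\le N-1$. Since $f_N>0$, downward induction shows that $P\{Z_e>0\}>0$ for $e<N$. On an inner edge $M$ therefore takes every nonnegative integer value with positive probability. If $c$ is the first index with $\delta_c>0$, it follows that

$$E[(M+f-c)\delta_{M+f}]>0.\tag{2.8}$$

*Derivatives.* For $1\le e<N$ set

$$J_e=E[Z_ev_e''(Z_e)],\qquad\rho_e=-Ev_e'(Z_e),\qquad\sigma_e=-E[v_e'(Z_e);Z_e>0].$$

By (2.6), (2.7) and the identity $sp_n(s)=(n+1)p_{n+1}(s)$, we have, whenever the left sides are defined,

$$\ell J_e=E[M\delta_{M+f}],\quad\ell\rho_e=E\pi_{M+f},\quad\ell J_{e-1}=E[(M+f)\delta_{M+f}],\quad\ell\sigma_{e-1}=E\pi_{M+f-1}.$$

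In particular $E\delta_{M+f}=\ell(\sigma_{e-1}-\rho_e)$ on an inner edge, so (2.8) shows that

$$\text{no inner edge satisfies both }J_e=0\text{ and }\sigma_{e-1}=\rho_e.\tag{2.9}$$

Neither $v_{e-1}$ nor the law of $Z_e$ depends on $\ell=\ell_e$, and $\ell\,\partial\alpha_k/\partial\ell=-k\pi_k$. As $EZ_e<\infty$, we may differentiate $V=Ev_e(Z_e)$ under the expectation:

$$\ell\,\partial V/\partial\ell=E[M\pi_{M+f-1}-(M+f)\pi_{M+f}].$$

Thus $\partial V/\partial\ell_e$ equals $J_e-f_e\rho_e$ for $e<N$, and equals $J_{e-1}-f_e\sigma_{e-1}$ for $e>1$. Condition (2.5) now yields

$$J_e=f_e(\rho_e-\mu)=f_{e+1}(\sigma_e-\mu),\qquad1\le e<N.\tag{2.10}$$

*Conclusion.* If $f_e<0$ then $v_e'(0)=0$ by (2.6). If $f_{e+1}>0$ then $Z_e>0$ almost surely. In either case $\rho_e=\sigma_e$. Since $f_e\ne f_{e+1}$, (2.10) gives

$$f_e<0\ \text{ or }\ f_{e+1}>0\quad\Longrightarrow\quad\rho_e=\sigma_e=\mu,\ \ J_e=0.\tag{2.11}$$

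By (2.10) and (2.11), $J_e=0$ unless $f_e>0>f_{e+1}$. Let $e$ be inner.

- Suppose $f_e>0$, so that $\sigma_{e-1}=\mu$. If $f_{e+1}\ge0$, then $J_e=0$ and $\rho_e=\mu$, contrary to (2.9). Hence $f_{e+1}<0$.
- Suppose $f_e<0$, so that $J_e=0$ and $\rho_e=\mu$. If $f_{e-1}\le0$, then $J_{e-1}=0$ and $\sigma_{e-1}=\mu$, contrary to (2.9). Hence $f_{e-1}>0$.
- Suppose $f_e=0$. The two preceding cases and $f_1<0<f_N$ force $f_{e-1}<0<f_{e+1}$. Then (2.11) contradicts (2.9).

The signs therefore alternate. ∎

The simplest alternating pairs can be estimated directly.

LEMMA 2.6 *If $\mathbf x\ge_m\mathbf y$, $N=2d$ and $f_e=(-1)^e$ for all $e$, then*

$$V(\mathbf x,\mathbf y)\ge\prod_{j=1}^d\max\Big\{\frac34,\ 1-\Big(\frac{\ell_{2j}}{\ell_{2j-1}+\ell_{2j}}\Big)^2\Big\}.$$

PROOF Keep the preceding notation. Let $Q_0$ be the unit mass at $0$, and for $e\ge1$ let $Q_e$ have density $-v_e'$. Inductively $v_e(z)=Q_e[z,\infty)$, because $\alpha_k=\int P\{\ell G_k\le z\}\,Q_{e-1}(dz)$ tends to $0$. The same formula gives $\pi_k=\int p_k(z/\ell)\,Q_{e-1}(dz)$ for $k\ge0$.

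Let $q_e$ be the mass of $Q_e$, so that $q_0=1$ and $q_N=V$. For $\xi>0$ let $\Lambda_e(\xi)=\int\exp(-z/\xi)\,Q_e(dz)$, which increases in $\xi$. With $w=\xi/(\xi+\ell)$ we have $\sum\pi_kw^k=\Lambda_{e-1}(\xi+\ell)$, and (2.6) gives $\Lambda_e(\xi)=\sum_{n\ge0}\pi_{n+f}w^{n+1}$. Therefore

$$\begin{aligned}e\text{ odd}:&\quad\Lambda_e(\xi)=w^2\Lambda_{e-1}(\xi+\ell),&&q_e=q_{e-1};\\ e\text{ even}:&\quad\Lambda_e(\xi)=\Lambda_{e-1}(\xi+\ell)-\Lambda_{e-1}(\ell),&&q_e=q_{e-1}-\Lambda_{e-1}(\ell).\end{aligned}\tag{2.12}$$

Put $u_e=u(t_e)\ge0$. We claim that

$$\Lambda_e(\xi)\le q_e\Big(\frac{\xi}{\xi+u_e}\Big)^2\qquad\text{for }\xi\ge u_e,\ \xi>0.\tag{2.13}$$

This holds for $e=0$. For odd $e$ we have $u_e=u_{e-1}+\ell$, and the induction step follows by substitution in (2.12). For even $e$ we have $u_{e-1}=u_e+\ell$, and $\xi\ge u_e$ implies

$$\frac{\xi+\ell}{\xi+u_e+2\ell}\le\frac{\xi}{\xi+u_e}=:\omega\le1.$$

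Hence $\Lambda_e(\xi)\le q_{e-1}\omega^2-\Lambda_{e-1}(\ell)\le q_e\omega^2$, which proves the claim.

For even $e$, the mass lost is $\Lambda_{e-1}(\ell_e)\le\Lambda_{e-1}(u_{e-1})\le q_{e-1}/4$ by (2.13). By the first line of (2.12) it is also at most $q_{e-1}\ell_e^2/(\ell_{e-1}+\ell_e)^2$. ∎

The remaining pairs will be reduced to smaller ones. Let $\mathbf x\ge_m\mathbf y$. Call $[a,b]$ a *cell* if $a<b$ are adjacent values of $\mathbf x$. Suppose that entries of $\mathbf y$ in a cell are changed within the cell, with their sum fixed. Then $u$ is unchanged outside $(a,b)$ and is concave on $[a,b]$, so majorization is preserved.

Write three such entries as $a+(b-a)\theta_i$, $i=1,2,3$. Let $W(k)$ be the value of $V(\mathbf x,\cdot)$ when $k$ of them are set to $b$ and the others to $a$. The function $W$ is nonnegative and increasing, and Lemma 2.4 gives

$$V(\mathbf x,\mathbf y)=W(0)+\sum_{k=1}^3\big(W(k)-W(k-1)\big)P\{S\ge k\},\tag{2.14}$$

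where $S$ counts the successes in independent trials with probabilities $\theta_i$. When all $\theta_i$ equal $\nu/3$, with $0<\nu<3$, we consider the replacements

$$A:\ \big(0,\tfrac\nu2,\tfrac\nu2\big),\qquad B:\ \big(1,\tfrac{\nu-1}2,\tfrac{\nu-1}2\big),\qquad C:\ (0,1,\nu-1).$$

Denote the new vector by $\mathbf y'$ and the new count by $S'$. Put $r_k=P\{S\ge k\}/P\{S'\ge k\}$ when the denominator is positive. By (2.14), $V(\mathbf x,\mathbf y)\ge\min\{1,\min_kr_k\}\,V(\mathbf x,\mathbf y')$.

LEMMA 2.7

(A) *For $\nu\le3/2$, replacement $A$ has $r_1\ge37/40$ and $r_2\ge8/9$. Moreover $r_1\ge76/81$ if $\nu\le1$, and $r_2\ge76/81$ if $\nu\le4/3$.*

(B) *For $\nu\ge3/2$, replacement $B$ has all $r_k\ge7/8$. If $\nu\ge15/8$, all $r_k\ge76/81$.*

(C) *For $4/3\le\nu\le15/8$, replacement $C$ has $r_1,r_2\ge3/4$.*

(D) *Any three entries in a cell, equal or not, can be changed within it with their sum fixed so that one becomes an endpoint and $V(\mathbf x,\mathbf y)\ge\frac78V(\mathbf x,\mathbf y')$.*

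PROOF For $A$,

$$r_1=1-\frac{\nu(9-4\nu)}{27(4-\nu)},\qquad r_2=\frac{36-8\nu}{27}.$$

Use $\nu(9-4\nu)\le81/16$ and $4-\nu\ge5/2$. The inequality $r_1\ge76/81$ is equivalent to $(1-\nu)(5-3\nu)\ge0$.

For $B$, put $\eta=3-\nu\le3/2$. Then

$$r_1=1-\frac{\eta^3}{27},\qquad r_2=1-\frac{\eta^2(9-8\eta)}{27(4-\eta^2)},\qquad r_3=\frac{(1-\eta/3)^3}{(1-\eta/2)^2}.$$

Here $r_2\ge27/28$ because $\eta^2(9-8\eta)\le27/16$, and $r_3\ge1$ by the arithmetic-geometric mean inequality. Also $\eta^3/27\le1/8$, and $\eta^3/27\le27/512<5/81$ when $\eta\le9/8$.

For $C$, we have $r_1\ge1-(5/9)^3>3/4$. The derivative of $P\{S\ge2\}$ in $\nu$ is at most $1/2$, so $P\{S\ge2\}-\frac34(\nu-1)$ decreases. At $\nu=15/8$ it equals $(350-336)/512>0$.

For (D) we use Hoeffding's extremal argument. First minimize (2.14) over all allowed changes. If the minimizer has an endpoint entry, we are done. If its three entries are equal, apply (A) or (B). Otherwise it has interior entries $\theta_1\ne\theta_2$. With $\theta_1+\theta_2$ fixed, (2.14) is affine in $\theta_1\theta_2$, and minimality forces it to be constant. One entry can then be moved to an endpoint without changing the value. ∎

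PROOF OF THEOREM 2.2 We treat both statements by induction on $m$, the case $m=1$ being trivial. Let $\kappa_m$ be $\gamma_m$ for the class of all majorization pairs, and $\beta_m$ for the class of single crossing pairs. Suppose that the infimum $V^*$ of $V$ over the class is less than $\kappa_m$. Take a minimizing sequence $(\mathbf x^n,\mathbf y^n)$ of increasingly arranged vectors with sum $1$. We may assume it converges to a pair $(\mathbf x,\mathbf y)$, which again belongs to the class.

*Step 1: all inequalities (2.1) are strict.* Otherwise let $k<m$ be the last index of equality. Then $y_{k+1}>0$, since $y_{k+1}=0$ would force $k+1<m$ and equality at $k+1$. Split each vector after coordinate $k$.

Raising $x_k^n$ until the lower parts have equal sums produces a pair in the class. So the value of $V$ on the lower parts is at least $\kappa_k$. The upper parts converge to a pair in the class whose second vector is positive. By Lemma 2.3(v), their values have lower limit at least $\kappa_{m-k}$. For general pairs Lemma 2.3(iii) now gives $V^*\ge\gamma_k\gamma_{m-k}\ge\gamma_m$, a contradiction.

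For single crossing pairs, pass to a subsequence with a fixed crossing index $j$. If $j\ge k$, the lower parts have value $1$. If $j<k$, the limiting upper parts are ordered and have equal sums, so they coincide and have value $1$. Thus $V^*\ge\min(\beta_k,\beta_{m-k})\ge\beta_m$, again a contradiction.

*Step 2: the shape of a minimizer.* Now $y_1>x_1\ge0$, so $V(\mathbf x,\mathbf y)=V^*$ by Lemma 2.3(v). By Lemma 2.3(ii) we may subtract $x_1$ from every entry and assume $x_1=0$. The vectors have no common entry, since deleting one would give $V^*\ge\kappa_{m-1}\ge\kappa_m$.

Use the grid of distinct entries. Then $f_e\ne f_{e+1}$, and $f_1<0<f_N$ because $x_1<y_1$ and $x_m>y_m$. By Step 1, small changes of the lengths that preserve $\sum f_e\ell_e=0$ keep the pair in the class. Lagrange's condition (2.5) therefore holds, and Lemma 2.5 applies.

Consequently $N=2d$, and the values of $\mathbf x$ are $b_j=t_{2j}$ for $0\le j\le d$. The cell $[b_{j-1},b_j]$ contains $n_j=f_{2j}-f_{2j-1}\ge2$ entries of $\mathbf y$, all equal to $t_{2j-1}$.

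For a single crossing pair, $d=1$. Then $\mathbf x$ consists of $k$ entries $b_1$ and $m-k$ zeros for some $k$, and every $y_i$ equals $kb_1/m$. Separate concavity gives $V^*\ge P\{\mathrm{Bin}(m,k/m)\ge k\}\ge\beta_m$. This contradiction proves the second statement.

*Step 3: general pairs.* For $0<j<d$, the value $b_j$ occurs $f_{2j}-f_{2j+1}\ge2$ times in $\mathbf x$. A vector majorized by $\mathbf x$ cannot contain $b_0$ or $b_d$ more often than $\mathbf x$ does. So if $\mathbf x\ge_m\mathbf y'$ and $\mathbf y'$ has one [two] entries among the $b_j$, these can be deleted from both vectors. By induction,

$$V(\mathbf x,\mathbf y')\ge\gamma_{m-1}\quad[\gamma_{m-2}].\tag{2.15}$$

If all $n_j=2$, Lemma 2.6 gives $V^*\ge(3/4)^d=\gamma_m$. If some $n_j\ge4$, or two of the $n_j$ equal $3$, apply Lemma 2.7(D) twice, leaving the first endpoint entry untouched. Then $V^*\ge\frac{49}{64}\gamma_{m-2}>\gamma_m$.

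It remains to treat the case where one $n_j$ equals $3$ and all others equal $2$. Here

$$m=2d+1,\qquad\gamma_m=\tfrac{76}{81}\gamma_{m-1}=\tfrac34\gamma_{m-2}=\tfrac{19}{27}(\tfrac34)^{d-1}.$$

Define $\nu$ and $W$ from the exceptional cell. If $\nu\ge4/3$, Lemma 2.7(B) or (C) together with (2.15) gives $V^*\ge\gamma_m$. For $\nu<4/3$ we use replacement $A$ and distinguish two cases.

(a) *$(f_{2j-1},f_{2j})=(-2,1)$.* The pair $(\mathbf x,\mathbf y')$ satisfies the hypotheses of Lemma 2.6. Hence

$$V^*\ge\min(r_1,r_2)\max\big\{\tfrac34,P\{S'\ge1\}\big\}(\tfrac34)^{d-1}.$$

We have $\frac34r_2\ge\frac{19}{27}$. If $\nu\le1$ then also $\frac34r_1\ge\frac{19}{27}$. If $\nu\ge1$ then $r_1P\{S'\ge1\}=P\{S\ge1\}\ge\frac{19}{27}$. So $V^*\ge\gamma_m$.

(b) *$(f_{2j-1},f_{2j})=(-1,2)$.* Let $L=b_j-b_{j-1}$. We have $0\le u(b_j)=u(b_{j-1})-(2-\nu)L$, and $u(b_{j-1})\le b_{j-1}$ because $f\ge-1$. Thus $b_{j-1}\ge2L/3$, that is, $b_{j-1}/b_j\ge2/5$. By Lemma 2.3(iv), $W(0)\ge\frac25W(1)$.

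Put $T=(W(1)-W(0))P\{S'\ge1\}$. Then $T\le\frac32W(0)$, so $T\le\frac35(W(0)+T)$, and

$$W(0)+r_1T\ge\big(1-\tfrac3{40}\cdot\tfrac35\big)(W(0)+T)\ge\tfrac{76}{81}(W(0)+T).$$

Since also $r_2\ge76/81$, (2.14) and (2.15) give $V^*\ge\frac{76}{81}V(\mathbf x,\mathbf y')\ge\gamma_m$.

Every case contradicts $V^*<\gamma_m$. ∎

## 3. Stochastic Schur Convexity up to a Factor

We now return to random responses and show that the constants are exact. Let $\Theta$ be an interval of real numbers or of integers. Following Shaked and Shanthikumar (1990), write $\{X(\theta),\theta\in\Theta\}\in SICV(st)$ $[SICX(st)]$ if $P\{X(\theta)>t\}$ is increasing and concave [convex] in $\theta$ for every $t$.

An allocation is *balanced* if its entries are equal or, when $\Theta$ consists of integers, if they differ by at most one. A balanced $\mathbf y$ is majorized by every $\mathbf x\in\Theta^m$ with the same sum. The pair is single crossing, because $x_i>y_i$ implies $x_i\ge\max_jy_j$.

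THEOREM 3.1 *Let $\{X_i(\theta)\}$, $i=1,\dots,m$, be independent copies of a family in $SICV(st)$ $[SICX(st)]$. Let $h$ be a symmetric increasing Borel function, and let $g\ge0$ be increasing [decreasing]. Then for $\mathbf x\ge_m\mathbf y$ in $\Theta^m$,*

$$Eg(Y(\mathbf y))\ge\gamma_m\,Eg(Y(\mathbf x)).\tag{3.1}$$

*If the pair is single crossing, and in particular if $\mathbf y$ is balanced, then*

$$Eg(Y(\mathbf y))\ge\beta_m\,Eg(Y(\mathbf x))\ge\tfrac12Eg(Y(\mathbf x)).\tag{3.2}$$

*For each $m\ge2$ the constants $\gamma_m$ and $\beta_m$ are the largest valid for all such families. This remains so when $h$ is supermodular [submodular], $g$ is an indicator and, in (3.2), $\mathbf y$ is balanced.*

PROOF Consider the concave case. For a symmetric upper Borel set $\mathcal A$ put $\Phi(\mathbf x)=P\{(X_1(x_1),\dots,X_m(x_m))\in\mathcal A\}$. Each one-dimensional section of $\mathcal A$ is empty, the whole line, or an upper half-line. Its probability is increasing and concave in $\theta$; for a closed half-line this follows by taking limits. Thus $\Phi$ is symmetric, increasing and separately concave on $\Theta^m$.

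Restrict $\Phi$ to $[\min x_i,\max x_i]^m$, interpolate linearly in the integer case, and extend it as a constant in each coordinate above $\max x_i$. After a translation we have a member of $\mathcal F_m$. Apply Theorem 2.2 with $\mathcal A=\{g\circ h>s\}$ and integrate over $s>0$.

Replacing $X(\theta)$, $h(\mathbf z)$ and $g(t)$ by $-X(-\theta)$, $-h(-\mathbf z)$ and $g(-t)$ interchanges the two cases. Negating both allocations preserves majorization and single crossing. This proves the inequalities in the convex case, and it also transfers the next two examples, which establish sharpness. ∎

EXAMPLE 3.2 Let $X(\theta)$ be Bernoulli with mean $\theta\in[0,1]$, and let $k$ attain the minimum in (1.2). Take $h(\mathbf z)=\sum z_i$ and $g(t)=I\{t\ge k\}$. The allocation with $k$ ones and $m-k$ zeros has expected utility $1$. The balanced allocation has expected utility $\beta_m$.

EXAMPLE 3.3 Divide the facilities into $d=\lfloor m/2\rfloor$ blocks of sizes $n_j=2$, except that $n_1=3$ when $m$ is odd. For $K>1$ put $L_0=0$ and $L_j=K^j$ for $j\ge1$. Let $X(\theta)$, $\theta\ge0$, take values in $\{0,\dots,d\}$ with

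$$P\{X(\theta)\ge j\}=\min(1,\theta/L_j),\qquad1\le j\le d.$$

This family is in $SICV(st)$.

In block $j$ let $\mathbf x$ have one entry $L_j$ and $n_j-1$ entries $L_{j-1}$. Obtain $\mathbf y$ by averaging within blocks, so that $\mathbf x\ge_m\mathbf y$. Obtain $\mathbf a$ from $\mathbf x$ by replacing each $L_j$ by $j$, and let $\mathcal A$ be the set of vectors that dominate a permutation of $\mathbf a$. Since $X(L_j)\ge j$, the responses to $\mathbf x$ lie in $\mathcal A$ with probability $1$.

As $K\to\infty$, a response to $\mathbf y$ in block $j$ converges in law to $j-1+\mathrm{Bernoulli}(1/n_j)$. Counting the responses that are at least $j$ shows that the limit vector lies in $\mathcal A$ exactly when every block has a success. The probability of $\mathcal A$ under $\mathbf y$ therefore tends to

$$\prod_{j=1}^d\big(1-(1-1/n_j)^{n_j}\big)=\gamma_m.$$

Finally, on $\{0,\dots,d\}^m$ define

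$$h(\mathbf z)=2^{\,z_1+\dots+z_m+(md+1)I\{\mathbf z\in\mathcal A\}}.$$

This function is symmetric and increasing, and $\mathcal A=\{h>2^{md}\}$ on this lattice. It is supermodular, since for incomparable $\mathbf z,\mathbf z'$ one has $h(\mathbf z\vee\mathbf z')\ge2\max\{h(\mathbf z),h(\mathbf z')\}$. Rounding each coordinate monotonically into $\{0,\dots,d\}$ extends it to $\mathbb R^m$ with the same properties. Take $g(t)=I\{t>2^{md}\}$.

In this example every hypothesis of Theorem 2.13 of Liyanage and Shanthikumar holds except the convexity of $g$. So $Y(\mathbf y)$ exceeds $Y(\mathbf x)$ in the increasing convex order. Yet a level that $Y(\mathbf x)$ passes surely is passed by $Y(\mathbf y)$ with exponentially small probability.

The closest earlier results concern Bernoulli responses. Hoeffding (1956) and Gleser (1975) compared tails of the number of successes under balancing and under majorization. Hoeffding's inequalities and the median theorem give the factor $1/2$ for balanced Bernoulli allocations. Theorem 3.1 shows that no concave family and no symmetric increasing system is worse for the balanced allocation than the Bernoulli example.

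Exact comparisons under other assumptions are due to Proschan and Sethuraman (1976) and Li and Shaked (1993). The approximate stochastic majorization of Ibrahimpur and Swamy (2020) concerns expectations of monotone symmetric norms and does not cover threshold objectives. We know of no earlier dimension-free bound of the form (3.2) for general families, and of no earlier determination of the constant in (3.1).

## 4. Applications

We illustrate Theorem 3.1 with two models from Section 4 of Liyanage and Shanthikumar (1993).

### 4.1 *Parallel Queues*

A Poisson stream is routed at random, with probabilities $p_1,\dots,p_m$, to $m$ identical single-server queues with independent, identically distributed service times. Assume that every queue is stable. As recalled in that paper, the stationary workloads $X_i(p_i)$ are independent and belong to $SICX(st)$, and equal routing stochastically minimizes their maximum.

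Now let $Y(\mathbf p)$ be any symmetric increasing function of the workloads. An example is the time needed for $k$ of the servers to clear their present work. By (3.2),

$$P\{Y(1/m,\dots,1/m)\le t\}\ge\beta_m\,P\{Y(\mathbf p)\le t\}\qquad\text{for all }t.$$

Equal routing thus meets each deadline at least half as often as a routing vector tuned to that deadline, that criterion and the service distribution.

### 4.2 *Reliability/Performability Systems*

Let the component lifetimes be independent copies of a family in $SICV(st)$. Suppose that output accrues at rate $c(n)$ while $n$ components work, where $c$ is increasing and $c(0)=0$. The total output

$$Y(\mathbf r)=\int_0^\infty c\Big(\sum_{i=1}^mI\{X_i(r_i)>t\}\Big)\,dt$$

is a symmetric increasing function of the lifetimes.

For such families, Theorem 4.2 of Liyanage and Shanthikumar requires a convex rate $c$ and a convex utility. By (3.2), without either requirement, an equal division of the budget earns at least the fraction $\beta_m$ of the optimum for every nonnegative increasing utility. This fraction is attained by the $k$-out-of-$m$ rate $c(n)=I\{n\ge k\}$ with the lifetimes of Example 3.2.
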